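# Which Association Tests Can Be Sketched? A One-Pass Memory Trichotomy for Smooth Tests on Four or More Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A secure enclave lets several institutions analyse pooled genomes, but may have too little memory to count every SNP. The `SkSES` framework of Kockan et al. overcomes this for the χ² test by sketching a linear proxy, the difference between case and control allele counts. We ask which other tests can be sketched, and at what cost.

We consider $n$ independent SNPs with allele frequencies bounded away from 0 and 1, observed in $K$ groups of $m$ samples. A test is one smooth equation among the $K$ frequencies, with non-vanishing partial derivatives. All but a few SNPs satisfy it exactly. The others violate it with a χ²-type signal of at least $\tau$, where $\log n\lesssim\tau\lesssim m$. The samples are read once, in a worst-case order of group labels.

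**Results:** For $K\ge4$ we determine the memory needed by every such test, up to polylogarithmic factors and the size of the output. It is $n/\tau$ if the equation is affine, $n/\sqrt\tau$ if it becomes affine only after transforming each frequency separately, and $n$ otherwise. The first two cases also hold for $K=3$. For example, finding a SNP whose effect differs between two studies costs $n/\tau$, $n/\sqrt\tau$ or $n$, according to whether the effect is measured by the frequency difference, the odds ratio or the signed root of χ². We also determine how these bounds improve given a public reference panel. The lower bounds hold even for producing a shortlist of $n/6$ candidates.

## 1 Introduction

Collaborative genome-wide association studies (GWAS) involve tens of millions of SNPs, contributed by institutions that cannot share individual records. A hardware enclave can process such data privately, provided that the computation fits in its small protected memory. Kockan et al. [1] met this constraint with sketching. Their framework, `SkSES`, reads the individuals one at a time and maintains a sketch, such as the count sketch [2], of the vector $\mathbf F$ of case counts minus control counts. It then checks a shortlist of SNPs in a second pass. In their stochastic model, a common variant with signal $\tau$ is found among $n$ SNPs with about $n/\tau$ counters.

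A footnote of [1] suggests that other statistics can be handled by easy modifications. However, $\mathbf F$ is a good proxy for a specific reason: the null hypothesis of equal frequencies is a *linear* equation. Many null hypotheses are not linear. Examples include equality of odds ratios in two studies, and absence of association after logistic adjustment for ancestry.

Two lines of work bear on this issue. The first studies memory for detecting a planted signal. It includes the hide-and-seek problem of Shamir [3], the distributed data processing inequality of Braverman et al. [4], correlation detection [5], and the recent frameworks of Garg et al. [6] and Pensia et al. [7]. Bounds of order $n/\tau$ for a single biased coordinate come from this line. Its detection problems have a fully specified null distribution, whereas in GWAS each SNP sits at its own unknown point of a null surface.

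The second line classifies the functions [8, 9] and divergences [10] that can be approximated on worst-case streams. There is no sampling noise in that setting, and an algorithm cannot estimate a count from part of the stream. To our knowledge, neither line determines how memory depends on the shape of a composite null hypothesis.

In this paper we determine that dependence for one-pass algorithms and smooth one-equation tests on at least four groups. We assume independent common variants and a worst-case arrival order. There are exactly three classes, with memory about $n/\tau$, $n/\sqrt\tau$ and $n$.

The main contribution is the middle class, which contains the odds-ratio and logistic tests above. Its lower bound cannot be proved by splitting the samples between two parties, because two parties with unlimited local memory need only about $n/\tau$ bits of communication. We instead prove an inequality that uses the memory limit at every step. It bounds how well a streaming algorithm can adapt the weight of each SNP to that SNP's own unknown frequency. A curved null surface forces such adaptation.

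## 2 Methods

### 2.1 Setup

We extend the stochastic model of [1, Section 2.6] from two groups to $K$ groups.

**Definition 1. Tests.** Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_{K-1}$ be a product of non-degenerate compact subintervals of $(0,1)$. A *test on $K$ groups* is a function $f:\mathcal D\to(0,1)$ that is $C^2$ near $\mathcal D$ and whose partial derivatives $f_j$ vanish nowhere on $\mathcal D$. Its null hypothesis is $d(p)=0$, where
$$d(p)=p_K-f(p_1,\dots,p_{K-1}).$$
We write $\mathcal D_K=f(\mathcal D)$.

Throughout, $f$ is fixed, and all constants may depend on $f$, $\mathcal D$ and $K$. The notation $\tilde O$ hides powers of $\log(nm)$.

**Definition 2. Finding the target SNPs in one pass.**

*Input:* Each SNP $i\in[n]$ has unknown frequencies $p_i\in\mathcal D\times[0,1]$. Group $j$ supplies $m$ vectors in $\{0,1\}^n$ whose $i$-th entries have mean $p_{i,j}$. All entries are independent. The vectors arrive with their group labels, in an arbitrary order fixed independently of their contents.

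Each SNP is either *null*, meaning $d(p_i)=0$, or a *target*, meaning $m\,d(p_i)^2\ge\tau$. There are at most $k$ targets, where $1\le k\le n/6$. A public *reference panel* provides points $q_i\in\mathcal D$ with $|p_{i,j}-q_{i,j}|\le\Delta$ for $j<K$. Here $0<\Delta\le1$, and $\Delta=1$ amounts to having no panel.

*Querying:* After one pass, return a list $L$ of at most $n/6$ SNPs that contains every target with probability at least $2/3$.

We write $\delta=\sqrt{\tau/m}$, so targets have $|d(p_i)|\ge\delta$. Reading the panel and evaluating fixed functions such as $f$ are free. The lower bounds charge only for the $s$ bits kept between consecutive vectors. They allow unlimited computation, free random bits and advance knowledge of the order.

### 2.2 Three Classes of Tests

**Definition 3. Separable tests.** A test is *separable* if there are $C^2$ functions $\alpha_j:\mathcal D_j\to\mathbb R$ with non-vanishing derivatives such that $\sum_{j=1}^K\alpha_j(p_j)=0$ whenever $d(p)=0$.

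Every affine test is separable. Our three classes are the affine tests, the other separable tests, and the non-separable tests. The next lemma gives a local witness for each step up this hierarchy. Part (ii) is a classical fact of utility theory [11, 12].

**Lemma 1.** *(i) Suppose $K\ge3$ and $f$ is not affine. Then there are distinct groups $a,b,e$ and a null point over the interior of $\mathcal D$ with the following property. Near that point, with the other frequencies held fixed, the null surface is a $C^2$ graph $p_b=\phi(p_a,p_e)$ with $\partial^2\phi/\partial p_a^2\ne0$.*

*(ii) Suppose $K\ge4$ and $f$ is not separable. Then there are distinct $a,b,e<K$ such that $\partial(f_a/f_b)/\partial p_e\ne0$ at some interior point of $\mathcal D$.*

All proofs are given in the appendix.

### 2.3 The Sketching Data Structures

**The tangent sketch.** Replace $f$ by its tangent plane at $q_i$. The resulting statistic is affine in the allele counts, so it can be fed directly to a count sketch. For $f(p)=p$ this is the proxy $\mathbf F$ of [1]. For a curved test, each null SNP contributes an additional error of $O(\Delta^2)$.

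**The windowed sketch.** For a separable test we would like to sketch $\sum_j\alpha_j(p_{i,j})$. Transforming counts before sketching is standard when they arrive already aggregated [13], but here they do not. We therefore split the SNPs into $B$ blocks and scan the blocks in turn, as in hide-and-seek [3].

Within each group, a block is counted exactly over a window of $\lfloor m/B\rfloor$ vectors. Its transformed frequencies are then added to the sketch, and its counters are reused. The counters take about $n/B$ words. The short windows multiply the variance by $B$, so the sketch needs about $nB/\tau$ words. The two costs balance at $B=\sqrt\tau$. When a panel is available, only the non-linear part of $\alpha_j$ needs to be estimated from windows.

Define
$$\Phi_1=\frac n\tau,\qquad \Phi_2=\frac n\tau+\min\Big\{\frac{n\Delta}{\sqrt\tau},\frac{nm\Delta^4}{\tau}\Big\},\qquad \Phi_3=\frac n\tau+\min\Big\{n,\frac{nm\Delta^4}{\tau}\Big\}.$$

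**Theorem 2.** *For every test there is a constant $C$ such that, if $C\log n\le\tau\le m$, the set of targets can be identified exactly in one pass, with probability at least $1-2/n$. The number of bits used is*

*(i) $\tilde O(k+\Phi_1)$ if $f$ is affine;*

*(ii) $\tilde O(k+\Phi_2)$ if $f$ is separable;*

*(iii) $\tilde O(k+\Phi_3)$ for any $f$;*

*(iv) $\tilde O(k+\Phi_1)$ for any $f$, if the labels arrive in the cyclic order $1,\dots,K,1,\dots,K,\dots$*

### 2.4 Limits on One-Pass Algorithms

Let $\theta_1,\dots,\theta_n$ be independent random parameters. Given $\theta$, let $X_1,\dots,X_N\in\{0,1\}^n$ have independent entries with means $\mu_{t,i}(\theta_i)\in[\gamma,1-\gamma]$, where $0<\gamma<1/2$. A deterministic algorithm with $s$ bits reads these vectors and ends in state $W$.

Let $\sigma_1,\dots,\sigma_n$ be arbitrary functions from final states to $[-1,1]$. For a matrix $\mu$ of means, put $\Gamma_i(\mu)=\mathbb E_\mu[\sigma_i(W)]$. We write $\partial_{t,i}\Gamma_i$ for $\partial\Gamma_i/\partial\mu_{t,i}$ evaluated at $\mu(\theta)$. It measures the weight that the $i$-th output gives to SNP $i$ in sample $t$.

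**Lemma 3.** *In this setting,*
$$\Big|\sum_{t,i}\mathbb E[\partial_{t,i}\Gamma_i]\Big|\le\gamma^{-1}\sqrt{2nsN}.\tag{1}$$
*If the functions $\psi_{t,i}$ satisfy $|\psi_{t,i}|\le1$ and $\mathbb E[\psi_{t,i}(\theta_i)]=0$, then*
$$\Big|\sum_{t,i}\mathbb E[\psi_{t,i}(\theta_i)\,\partial_{t,i}\Gamma_i]\Big|\le6\gamma^{-1}s\sqrt N.\tag{2}$$

Inequality (1) is a form of the known bound on Fisher information after quantization [14]. Inequality (2) is the new ingredient. It shows that the part of the weight that varies with $\theta_i$ obeys a bound smaller by a factor of order $\sqrt{s/n}$. For a curved test, an integration by parts expresses the algorithm's sensitivity to a target through such varying weights and one easily bounded remainder.

**Theorem 4.** *For every test there is a constant $c>0$ such that, if $\tau\le cm\Delta^2$, every algorithm for Definition 2 uses*

*(i) $\Omega(\Phi_1)$ bits;*

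*(ii) $\Omega(\Phi_2)$ bits if $K\ge3$ and $f$ is not affine;*

*(iii) $\Omega(\Phi_3)$ bits if $K\ge4$ and $f$ is not separable.*

*This holds already for $k=1$, and for orders in which whole groups arrive one after another.*

## 3 Results

### 3.1 The Trichotomy

Theorems 2 and 4 together give the classification.

**Theorem 5.** *Let $f$ be a test on $K\ge4$ groups, and suppose $C\log n\le\tau\le cm\Delta^2$. Let $\Phi=\Phi_1$ if $f$ is affine, $\Phi=\Phi_2$ if $f$ is separable but not affine, and $\Phi=\Phi_3$ otherwise. Then the problem of Definition 2 requires $\Omega(\Phi)$ bits and can be solved with $\tilde O(k+\Phi)$ bits. The same holds for all separable tests on three groups.*

| Class | Memory with no panel | Cost relative to $n/\tau$, given a panel |
|---|---|---|
| Affine | $n/\tau$ | $1$ |
| Separable, not affine | $n/\sqrt\tau$ | $1+\min\{\Delta\sqrt\tau,\ m\Delta^4\}$ |
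| Not separable | $n$ | $1+\min\{\tau,\ m\Delta^4\}$ |

Table 1: One-pass memory under the assumptions of Theorem 5, omitting polylogarithmic factors and the output size.

### 3.2 Comparing Two Studies

Let $p_1,p_2$ be the case and control frequencies in one study, and $p_3,p_4$ those in another. Given an effect measure $\xi$, the null hypothesis is $\xi(p_1,p_2)=\xi(p_3,p_4)$. The same design tests gene–environment interaction.

For the frequency difference $\xi(x,y)=x-y$, the test is affine. For the log odds ratio it is separable, with $\alpha_j=\pm\operatorname{logit}$. It is not affine, since $p_4$ is a non-affine Möbius function of $p_3$ whenever $p_1\ne p_2$.

The χ² statistic of [1] equals $2m\xi^2$ at the empirical frequencies, where
$$\xi(x,y)=\frac{x-y}{\sqrt{(x+y)(2-x-y)}}.$$
Both partial derivatives of $\xi$ are non-zero on $(0,1)^2$, so this measure defines a test on a small box around any null point. Differentiation gives $f_1/f_2=-Q(p_1,p_2)$, where
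$$Q(x,y)=\frac{x+3y-2y(x+y)}{3x+y-2x(x+y)}.$$
Separability would imply $Q(x,y)Q(x',y')=Q(x,y')Q(x',y)$ on an open set, and hence identically. At $(x,y,x',y')=(0.1,0.2,0.2,0.4)$ the two sides are $667/418$ and $3/2$. This test therefore needs $\Omega(n)$ bits when there is no panel.

### 3.3 Adjusting for Ancestry

Suppose a case group lies midway between two control groups along an ancestry axis. A linear adjustment, in the spirit of Eigenstrat [15], tests $p_3=(p_1+p_2)/2$ and costs about $n/\tau$. A logistic model of population structure [16] tests $\operatorname{logit}p_3=(\operatorname{logit}p_1+\operatorname{logit}p_2)/2$. With no panel it costs about $n/\sqrt\tau$.

### 3.4 Panels, Arrival Order and Communication

By Table 1, a panel of accuracy $\Delta=O(m^{-1/4})$ makes every test as cheap as an affine one. This is the familiar rate at which second-order nuisance error falls below sampling error. For separable tests, $\Delta=O(\tau^{-1/2})$ also suffices. By Theorem 2(iv), interleaving the groups removes the extra cost as well.

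Finally, suppose the vectors for a separable test are divided between two parties with unlimited memory. For each group $j$, one party holds at least half of its vectors and can sketch their transformed frequencies directly. A message of $\tilde O(k+n/\tau)$ bits then suffices. The cost $n/\sqrt\tau$ is thus not visible at any single cut of the stream.

## 4 Conclusion

For smooth one-equation tests on four or more groups of independent common variants, the shape of the null surface determines the worst-order, one-pass memory. The linear proxy behind `SkSES` is optimal for affine tests, up to polylogarithmic factors. Without a panel, other separable tests cost a further factor of about $\sqrt\tau$, and the remaining tests admit no sublinear sketch.

The separations are asymptotic, and exceed the hidden logarithms only for large $\tau$. The hard instances let the unknown frequencies vary along the null surface at every SNP, so additional prior knowledge may help. Three cases remain open: curved tests on two groups, the exact cost of non-separable tests on three groups (between $\Phi_2$ and $\Phi_3$), and further passes that do more than check a shortlist.

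## Appendix

## A. Proofs

Information is measured in nats, so an $s$-bit state has entropy at most $s$. Unmarked norms are Euclidean.

### Proof of Lemma 1

(i) If some $f_{aa}$ is non-zero at an interior point, take $b=K$, any other index $e<K$, and $\phi=f$. Otherwise all $f_{aa}$ vanish. Since $f$ is not affine, some mixed derivative $f_{ab}$ is then non-zero at an interior point. Take $e=K$ and solve $f=p_K$ for $p_b$. Differentiating twice gives $\partial^2\phi/\partial p_a^2=2f_{ab}f_a/f_b^2\ne0$.

(ii) Suppose that all these derivatives vanish. Then $r_{ab}=\log|f_a/f_b|$ depends only on $(p_a,p_b)$, and $r_{ab}=r_{ae}-r_{be}$. Fix $o\in\mathcal D$ and set
$$u_a(x)=r_{ae}(x,o_e)+\log|f_e(o)|,\qquad e\ne a.$$
This does not depend on $e$, because $r_{ae}-r_{ae'}=r_{e'e}$. As $K-1\ge3$, every pair $a,b$ has a third index $e$. Hence $r_{ab}=u_a(p_a)-u_b(p_b)$.

Choose $\alpha_a$ with $\alpha_a'=\operatorname{sign}(f_a)\exp(u_a)$. Then $f_a/\alpha_a'$ is the same positive function for every $a$. The coordinates $y_a=\alpha_a(p_a)$ range over a box, on which the gradient of $f$ is a positive multiple of $(1,\dots,1)$. The slices $\sum_a y_a=\text{const}$ are convex, so $f=g(\sum_a y_a)$. Restricting to the main diagonal of the box shows that $g$ is $C^2$ with $g'>0$. Taking $\alpha_K=-g^{-1}$ shows that $f$ is separable. □

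### Proof of Theorem 2

We use the following guarantee [2]. A count sketch of depth $O(\log n)$ and width $w$, at least a constant multiple of $k$, estimates all entries of $F\in\mathbb R^n$ to within $O(\|F_{-k}\|/\sqrt w)$ with probability $1-1/n$. Here $F_{-k}$ omits the $k$ entries of largest magnitude.

Suppose $F$ is entrywise within $\epsilon$ of a vector that is zero on null SNPs and has magnitude $\Omega(\delta)$ on targets. Then $\|F_{-k}\|\le\epsilon\sqrt n$. If $\epsilon/\delta$ is below a small constant, thresholding identifies the targets with
$$w=O(k+n\epsilon^2/\delta^2).\tag{3}$$
Rounding updates to $O(\log(nm))$ bits adds negligible error.

By Hoeffding's inequality, with probability $1-1/n$, each of the $O(n)$ empirical frequencies used below has error $O(\sqrt{\log n/m'})$, where $m'$ is its sample size. Write $\hat p_{i,j}$ for the frequency in the whole of group $j$. Put $\epsilon_0=\sqrt{\log n/m}$, so that $\epsilon_0\le\delta/\sqrt C$.

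*Parts (i) and (iii).* Exact counters solve the problem with $\tilde O(n)$ bits: project the first $K-1$ empirical frequencies onto $\mathcal D$ and evaluate $d$. Alternatively, sketch
$$F_i=\hat p_{i,K}-f(q_i)-\sum_{j<K}f_j(q_i)(\hat p_{i,j}-q_{i,j})=d(p_i)+O(\epsilon_0+\Delta^2).$$
For affine $f$ the term $\Delta^2$ is absent, and (3) gives (i). In general, if $\Delta^2/\delta$ is below a small constant, (3) gives $\tilde O(k+n/\tau+nm\Delta^4/\tau)$ bits. Otherwise $nm\Delta^4/\tau=\Omega(n)$. Taking the cheaper of the available methods proves (iii).

*Part (ii).* Put $q_{i,K}=f(q_i)$, and let $C_1\ge1$ be a Lipschitz constant of $f$ for the maximum norm. Define
$$T_{i,j}=\mathcal D_j\cap[q_{i,j}-C_1\Delta,\ q_{i,j}+C_1\Delta].$$
Then $p_{i,j}\in T_{i,j}$ for $j<K$, and $f(p_{i,1},\dots,p_{i,K-1})\in T_{i,K}$. Writing $\bar x$ for the point of $T_{i,j}$ nearest to $x$, set
$$\omega_{i,j}(x)=\alpha_j(\bar x)-\alpha_j'(q_{i,j})\bar x,\qquad \tilde\alpha_{i,j}(x)=\alpha_j'(q_{i,j})x+\omega_{i,j}(x).$$
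The function $\omega_{i,j}$ is $O(\Delta)$-Lipschitz. The function $\tilde\alpha_{i,j}$ equals $\alpha_j$ on $T_{i,j}$, and is monotone on $\mathbb R$ with slope bounded away from zero. Therefore
$$\sum_j\tilde\alpha_{i,j}(p_{i,j})=\tilde\alpha_{i,K}(p_{i,K})-\tilde\alpha_{i,K}\big(f(p_{i,1},\dots,p_{i,K-1})\big)$$
is zero on null SNPs and has magnitude $\Omega(\delta)$ on targets.

Take $B=\lceil\min\{\tau,\sqrt\tau/\Delta\}/\log n\rceil\le m$. Let $\tilde p_{i,j}$ be the frequency of SNP $i$ in its block's window within group $j$. Each group has its own window position and $\lceil n/B\rceil$ counters, so the arrival order is irrelevant. We sketch
$$F_i=\sum_j\big(\alpha_j'(q_{i,j})\hat p_{i,j}+\omega_{i,j}(\tilde p_{i,j})\big),$$
adding the first term as vectors arrive and the second when a window ends.

The error is $\epsilon=O(\epsilon_0(1+\Delta\sqrt B))$. Thus $\epsilon^2/\delta^2=O(\log n/\tau+\Delta/\sqrt\tau)$, which is small for large $C$. By (3), the sketch and the counters together take $\tilde O(k+n/\tau+n\Delta/\sqrt\tau)$ bits. Taking the better of this bound and (iii) proves (ii).

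*Part (iv).* In cyclic order the windows of all groups are aligned. A window of $O(\delta^{-2}\log n)$ vectors per group decides every SNP in a block by exact counting. There is room for $\Omega(\tau/\log n)$ such windows. □

The next inequality is standard; compare [17].

**Lemma 6.** *If $V$ has independent, mean-zero entries in $[-1,1]$, then $\mathbb E\|\mathbb E[V\mid O]\|^2\le2I(V;O)$ for every random variable $O$.*

*Proof.* Let $P$ be the law of $V$. The variational formula for relative entropy and Hoeffding's lemma give $\langle u,\mathbb E_{P'}V\rangle\le D(P'\|P)+\|u\|^2/2$ for every law $P'$ and vector $u$. Take $P'$ to be the conditional law given $O$, take $u=\mathbb E_{P'}V$, and average. □

### Proof of Lemma 3

*Step 1: isolating randomness that does not depend on $\theta$.* Generate each entry independently as follows. With probability $2\gamma$, set $G_{t,i}=*$ and let $X_{t,i}$ be a fair bit. Otherwise let $G_{t,i}=X_{t,i}$ be a bit of mean $(\mu_{t,i}-\gamma)/(1-2\gamma)$. Put $Z_{t,i}=2X_{t,i}-1$ if $G_{t,i}=*$, and $Z_{t,i}=0$ otherwise.

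Given $\theta$, the variable $Z_{t,i}$ takes each of the values $\pm1$ with probability $\gamma$. Since $\Gamma_i$ is affine in $\mu_{t,i}$,
$$\partial_{t,i}\Gamma_i=\gamma^{-1}\,\mathbb E[\sigma_i(W)Z_{t,i}\mid\theta].\tag{4}$$
Let $M_t$ be the state after $t$ vectors, and put $Y_t=(M_{t-1},G_t)$. Two facts follow from the construction.

- (a) Given $(Y_t,\theta)$, the vector $Z_t$ consists of independent fair signs on the starred coordinates and zeros elsewhere. Also, $M_t$ is a function of $(Y_t,Z_t)$. Hence $(Z_t,M_t)$ is independent of $\theta$ given $Y_t$.
- (b) Given $(M_t,\theta)$, the final state $W$ is independent of $(Y_t,Z_t)$.

*Step 2: the information budget.* Put $\lambda_t=I(M_t;W\mid Y_t,\theta)$. By (b) and the chain rule,
$$I(M_t;W\mid\theta)=I(Y_t;W\mid\theta)+\lambda_t\ge I(M_{t-1};W\mid\theta)+\lambda_t.$$
Consequently
$$\sum_t\lambda_t\le s,\qquad\text{and so}\qquad\sum_t\sqrt{\lambda_t}\le\sqrt{sN}.\tag{5}$$

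Fix $t$ and drop it from $G,Y,Z,\lambda$. Let $\bar z=\mathbb E[Z\mid Y,\theta,W]$. Applying Lemma 6 conditionally on $(Y,\theta)$, and then data processing using (b), gives
$$\mathbb E\|\bar z\|^2\le2I(Z;W\mid Y,\theta)\le2\lambda.\tag{6}$$
Thus $|\mathbb E\sum_i\sigma_i(W)Z_i|\le\sqrt{2n\lambda}$. Together with (4) and (5), this proves (1).

For (2), put $V_i=\psi_{t,i}(\theta_i)\mathbf 1[G_i=*]$ and
$$S_t=\mathbb E\sum_i\sigma_i(W)\psi_{t,i}(\theta_i)Z_i=\mathbb E\sum_i\sigma_i(W)V_i\bar z_i.$$
By (4) and (5), it suffices to show that $|S_t|\le6\sqrt{s\lambda}$. If $\lambda=0$ this follows from (6), so assume $0<\lambda\le s$.

*Step 3: replacing $\bar z$ by an average that reveals little about $\theta$.* We adapt Maurey's empirical method [18]. Define $z(Y,M_t)=\mathbb E[Z\mid Y,M_t]$. Lemma 6, applied conditionally on $Y$, gives $\mathbb E\|z(Y,M_t)\|^2\le2s$. By (a) and (b), $z(Y,M_t)=\mathbb E[Z\mid Y,M_t,\theta,W]$. Its conditional mean given $(Y,\theta,W)$ is therefore $\bar z$.

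Let $r=\lceil s/\lambda\rceil$. Given $(Y,\theta,W)$, draw $M^1,\dots,M^r$ independently from the conditional law of $M_t$, and put $\hat z=\frac1r\sum_{l=1}^r z(Y,M^l)$. Then $\mathbb E[\hat z\mid Y,\theta,W]=\bar z$, and by (6),
$$\mathbb E\|\hat z\|^2\le2\lambda+2s/r\le4\lambda.\tag{7}$$
Conditional independence of the copies and subadditivity of entropy give
$$I(\theta;M^1,\dots,M^r\mid Y,W)\le r\,I(\theta;M_t\mid Y,W)\le r\,I(\theta,W;M_t\mid Y)=r\lambda.$$
The last equality uses $I(\theta;M_t\mid Y)=0$, from (a). Set $O=(M_{t-1},W,M^1,\dots,M^r)$. The first two components have entropy at most $2s$, and $r\lambda\le2s$. Hence
$$I(\theta;O\mid G)\le4s.\tag{8}$$

*Step 4: using the mean-zero condition.* The pairs $(\theta_i,G_i)$ are independent across $i$. The event $G_i=*$ has probability $2\gamma$ whatever the value of $\theta_i$. So, given $G$, the vector $V$ has independent mean-zero entries in $[-1,1]$. Lemma 6 and (8) give
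$$\mathbb E\|\mathbb E[V\mid G,O]\|^2\le8s.$$
Both $W$ and $\hat z$ are functions of $(G,O)$. By Cauchy–Schwarz and (7),
$$|S_t|=\Big|\mathbb E\sum_i\sigma_i(W)V_i\hat z_i\Big|=\Big|\mathbb E\sum_i\sigma_i(W)\,\mathbb E[V_i\mid G,O]\,\hat z_i\Big|\le\sqrt{8s}\sqrt{4\lambda}\le6\sqrt{s\lambda}.\quad\square$$

### From Shortlists to Sensitivity

Put $\kappa=\min\{1,\min_{j,p}|f_j(p)|\}$ and $h=\delta/\kappa$. Changing one coordinate of a null point by at least $h$, while staying in $\mathcal D\times[0,1]$, produces a target.

Divide the groups into *early* and *late* ones, with all early vectors arriving first. Let $W$ be the state after the early groups.

A *hard family* is a $C^1$ family of null points $p(\theta,v)$, indexed by compact intervals $J_1\times J_2$ with $|J_2|\ge4h$, that has three properties.

- All its points are consistent with a single reference point $q$.
- Its late frequencies depend only on $v$.
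- Whenever $v,v+h\in J_2$, the early frequencies of $p(\theta,v+h)$ and the late frequencies of $p(\theta,v)$ together form a target.

Give SNP $i$ the frequencies $p(\theta_i,v_i)$, with the $\theta_i$ independent and uniform on $J_1$. For $v\in J_2^n$ and fixed random bits of the algorithm, let $\Lambda_v$ be the law of $W$, averaged over $\theta$.

**Lemma 7.** *For every hard family and every correct algorithm, the supremum of $\sum_i\|\partial\Lambda_v/\partial v_i\|_1$ over $v$ and the random bits is at least $2n/(3h)$.*

*Proof.* Draw $v$ uniformly, and let $\Pr_0$ denote the resulting all-null experiment. The event $E_i=\{v_i+h\in J_2\}$ has probability at least $3/4$. Let $\Pr_i$ denote the experiment in which, on $E_i$, the early groups use $v+h\mathbf e_i$ and the late groups use $v$. On $E_i$, SNP $i$ is the only target, so $\Pr_i[i\in L,\,E_i]\ge1/2$.

Given $v$ and the random bits, both experiments obtain $L$ from $W$ by the same random procedure. Hence
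$$\tfrac12\le\Pr\nolimits_0[i\in L]+\tfrac12\,\mathbb E\big[\mathbf 1_{E_i}\|\Lambda_{v+h\mathbf e_i}-\Lambda_v\|_1\big]\le\Pr\nolimits_0[i\in L]+\tfrac h2\,\mathbb E\|\partial\Lambda_v/\partial v_i\|_1.$$
The last step integrates the derivative and uses the uniformity of $v_i$. Now sum over $i$ and use $|L|\le n/6$. □

### Proof of Theorem 4

Fix $\gamma$ so that every $\mathcal D_j$ lies in $[\gamma,1-\gamma]$. Put $\ell=c_1\Delta$, where $c_1$ is a small constant. Each construction below stays within $O(\ell)$ of a fixed null point over an interior point $q$ of $\mathcal D$. For small $c_1$, it therefore stays in the domain and is consistent with the panel $q_i=q$. We choose $c$ after $c_1$, so that $\delta\le\sqrt c\,\Delta$ makes $h/\ell$ as small as needed.

*Part (i).* Let group 1 be the only early group. Let $p_1=v$ range over an interval of length $\ell$, fix $p_2,\dots,p_{K-1}$, and let $p_K$ be given by $f$. This is a hard family that does not depend on $\theta$.

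Take $\sigma_i$ to be the sign of $\partial\Lambda_v/\partial v_i$. Then (1) and Lemma 7 give $n/\delta=O(\sqrt{nsm})$. Hence $s=\Omega(n/\tau)$.

*Part (ii).* Take $a,b,e,\phi$ from Lemma 1(i). Let $a$ and $b$ be the early groups, in that order, and put
$$p_a=\theta,\qquad p_b=\phi(\theta,v),\qquad p_e=v,$$
with the other frequencies fixed. Choose $J_1=[x_0,x_0+\ell]$ and $J_2$ of length $\ell$ around the point given by the lemma. Then $|\phi_{\theta\theta}|=\Omega(1)$ on $J_1\times J_2$, with constant sign. This is a hard family, because the mixed point in the third property differs from $p(\theta,v+h)$ only in coordinate $e$, by $h$.

Fix $v$ and the random bits. Again let $\sigma_i$ be the sign of $\partial\Lambda_v/\partial v_i$. Use the setting of Lemma 3 with $N=2m$, and write
$$\mathcal A_i=\sum_{t\le m}\partial_{t,i}\Gamma_i,\qquad\mathcal B_i=\sum_{t>m}\partial_{t,i}\Gamma_i.$$
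With the derivatives of $\phi$ evaluated at $(\theta_i,v_i)$, the chain rule gives
$$\Big\|\frac{\partial\Lambda_v}{\partial v_i}\Big\|_1=\mathbb E[\phi_v\mathcal B_i],\qquad\frac{\partial}{\partial\theta_i}\Gamma_i(\mu(\theta))=\mathcal A_i+\phi_\theta\mathcal B_i.\tag{9}$$

Let $u(x)=\frac{\ell}{2\pi}\big(1-\cos\frac{2\pi(x-x_0)}{\ell}\big)$. This function is non-negative, and both $u$ and $u'$ vanish at the ends of $J_1$. Integration by parts gives
$$|\mathbb E[u'(\theta_i)\phi_\theta]|=|\mathbb E[u(\theta_i)\phi_{\theta\theta}]|=\Omega(\ell).$$
We can therefore choose $\beta_i=O(1/\ell)$ so that $\psi_i=\beta_iu'$ satisfies $\mathbb E[\psi_i\phi_\theta]=\mathbb E[\phi_v]$. This is the only use of curvature.

Put $\zeta_i=\phi_v-\psi_i\phi_\theta$. As functions of $\theta_i$, all of $\psi_i,\zeta_i,\psi_i'$ have mean zero. The first two are $O(1/\ell)$ and the third is $O(1/\ell^2)$.

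Since $\psi_i$ vanishes at the ends of $J_1$, integrating the second identity of (9) against it gives
$$\mathbb E[\psi_i(\mathcal A_i+\phi_\theta\mathcal B_i)]=-\mathbb E[\psi_i'(\theta_i)\sigma_i(W)].$$
Substituting $\phi_v=\zeta_i+\psi_i\phi_\theta$ into the first identity of (9) now yields
$$\Big\|\frac{\partial\Lambda_v}{\partial v_i}\Big\|_1=\mathbb E[\zeta_i\mathcal B_i]-\mathbb E[\psi_i\mathcal A_i]-\mathbb E[\psi_i'(\theta_i)\sigma_i(W)].$$

Sum over $i$. By (2), the first two terms contribute $O(s\sqrt m/\ell)$. By Cauchy–Schwarz and Lemma 6 with $O=W$, the third contributes $O(\sqrt{ns}/\ell^2)$. These bounds are uniform in $v$ and the random bits, so Lemma 7 gives
$$\frac n\delta=O\Big(\frac{s\sqrt m}{\Delta}+\frac{\sqrt{ns}}{\Delta^2}\Big).$$
Hence $s=\Omega(\min\{n\Delta/\sqrt\tau,\ nm\Delta^4/\tau\})$. Together with (i), this proves (ii).

*Part (iii).* We embed the path used in the $\ell_\infty$ lower bound of Bar-Yossef et al. [19] into the null surface. Take $a,b,e$ and $q$ from Lemma 1(ii). Hold the other arguments of $f$ fixed, and write the result as $g(x,y,z)$, where $(x,y,z)=(p_a,p_b,p_e)$. Let $(x_0,y_0,z_0)$ be the corresponding coordinates of $q$.

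For fixed $z$, the level curves of $g$ solve $y'=-\rho(x,y,z)$, where $\rho=g_x/g_y$ is $C^1$. Choose $z_1=z_0\pm\ell$ so that $\rho(x,y,z_1)-\rho(x,y,z_0)$ is positive and $\Theta(\ell)$ near $q$.

Start at $(x_0,y)$ with $|y-y_0|\le\ell$. Follow the level curve $u_0(x)$ for $z_0$ to $x=x_0+\ell$. Then return to $x=x_0$ along the level curve $u_1(x)$ for $z_1$. The difference $u=u_1-u_0$ vanishes at $x_0+\ell$ and satisfies $u'=-\beta(x)u-\eta(x)$, where $|\beta|=O(1)$ and $\eta=\Theta(\ell)$ is positive. The round trip therefore raises $y$ by
$$u(x_0)=\int_{x_0}^{x_0+\ell}\eta(x)\exp\Big(\int_{x_0}^x\beta\Big)\,dx=\Theta(\ell^2).$$

Starting from $(x_0,y_0)$, repeat until the total rise first reaches $2h$. This takes $R=O(1+h/\ell^2)$ round trips. The total rise is at most $2h+O(\ell^2)\le\ell$, so every trip starts in the permitted range.

We obtain a path $P_0,\dots,P_{2R}$ in the $(x,y)$-plane. Each edge carries a value of $z$ and a value of $g$ shared by its two endpoints. Make $a,b$ the early groups, and use these two values as $p_e$ and $p_K$. Either endpoint then gives a null SNP. Moreover, each edge has an endpoint on the line $x=x_0$, and one of $P_0,P_{2R}$ is at distance at least $h$ from it along that line. Using this far point for the early groups gives a target.

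In the null experiment $\Pr_0$, each SNP independently receives a uniform edge $\mathcal E_i$ and a uniform endpoint $U_i$ of that edge. In experiment $\Pr_i$, the point $U_i$ is replaced by the far point for $\mathcal E_i$.

Fix the random bits and put $I_i=I(U_i;W\mid\mathcal E)$ under $\Pr_0$. The $U_i$ are independent given $\mathcal E$, so $\sum_iI_i\le s$. Let $\nu_{i,r}$ be the law of $(W,\mathcal E_{-i})$ when SNP $i$ uses $P_r$ in the early groups and the other SNPs follow the null experiment. Since $I_i=I(U_i;W,\mathcal E_{-i}\mid\mathcal E_i)$, Pinsker's inequality gives
$$I_i\ge\frac1{2R}\sum_{r=1}^{2R}\frac12\,\mathrm{TV}(\nu_{i,r-1},\nu_{i,r})^2.$$
By the triangle inequality and Cauchy–Schwarz, any two of the laws $\nu_{i,r}$ are within $2R\sqrt{2I_i}$ in total variation.

The late groups depend only on $\mathcal E$, so $\Pr_i[i\in L]\le\Pr_0[i\in L]+2R\sqrt{2I_i}$. Summing over $i$ and averaging over the random bits gives
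$$\frac{2n}3\le\frac n6+2R\sqrt{2ns}.$$
Therefore $s\ge n/(32R^2)=\Omega(\min\{n,\ nm\Delta^4/\tau\})$. Together with (i), this proves (iii). □
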